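# Exact Berry–Esseen Rates for Kernel Density Estimators of Length-Biased Data, and a More Accurate Studentization

Claude

*Autonomous unpublished manuscript*

## Abstract

For length-biased samples, Asghari, Fakoor and Sarmad gave a Berry–Esseen bound of order $n^{-1/6}$, up to logarithms, for two studentized kernel density estimators. We find the exact order of the error at any point where the density is positive and continuous, with no condition at the origin. The result covers all bandwidths with $h\to0$, $nh\to\infty$, and all bounded kernels on $[-1,1]$ with $\int K^3<3(\int K^2)^2$. For an even kernel, a locally bounded second derivative and a finite inverse population moment, the best order is $n^{-1/3}$, except possibly at one point.

Under the same local smoothness, and kernel conditions met by the Epanechnikov kernel, an explicit correction does better. Its error is $O(n^{-1/2})$ if the population distribution function satisfies $F(x)=O(x)$, and $O(n^{-4/7})$ if $F(x)=O(x^{6/5})$. For bandwidths above an explicit threshold for which its bound tends to zero, the corrected statistic has minimax error order among studentized estimators with standard error of order at most $(nh)^{-1/2}$.

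**Keywords:** Berry–Esseen theorem; Kernel estimator; Length-biased data; Minimax lower bound; Studentization.

## Introduction

A sample is length-biased when each unit is selected with probability proportional to its size. Fibre lengths and survival times in prevalent cohorts are familiar examples. Cox [8] corrected for this selection by weighting each observation by its reciprocal, and Bhattacharyya et al. [3] and Jones [13] constructed kernel estimators of the population density. The reciprocal weights can have infinite variance, as they do for an exponential population. Observations near zero can therefore affect inference at a point far from zero. This is usually excluded by assumption. For instance, the bias and variance expansions of Borrajo et al. [4] use six inverse moments of the observations.

The closest earlier work is that of Asghari, Fakoor and Sarmad [1]. Their Theorem 4 bounds the normal approximation error of both studentized estimators and gives the rate $n^{-1/6}$ up to logarithms. For Jones' estimator it assumes that the population has no mass near zero. We know of no sharper bound stated for these statistics.

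More is known in related problems. For direct samples, Hall [9] and Calonico et al. [5] obtained Edgeworth expansions of studentized kernel estimators. Worst-case coverage error in local polynomial regression is studied in [6]. General bounds for studentized and nonlinear statistics are due to Bentkus and Götze [2], Chen and Shao [7] and Jing et al. [12]. These contain a third-moment term, which in the present problem is of order at least $(nh)^{-1/2}$. Hall and Wang [11] found exact convergence rates for Student's statistic, and their work is the model for our first theorem.

This paper has three aims. The first is to replace the bound of [1] by the exact order of the error, without any condition at the origin. The second is to remove the $(nh)^{-1/2}$ term, for locally smooth densities and suitable kernels, by changing the standard error and adding a small constant to the kernel sum. The third is to show that two of the three remaining error terms cannot be avoided by any studentized estimator of comparable precision.

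The next section fixes the notation. The theorems follow, with an example and a conclusion. All proofs are in the last section.

## Preliminaries

Let $f$ be a density on $(0,\infty)$ with distribution function $F$ and mean $\mu<\infty$. We observe independent copies $Y_1,\dots,Y_n$ of a variable $Y$ with density $g(x)=xf(x)/\mu$. Fix $y>0$, a kernel $K$ and a bandwidth $h=h_n$, and write
$$\theta=f(y),\qquad N=nh,\qquad K_p=\int K^p,\qquad U_i=\frac{Y_i-y}{h},\qquad z_i=\frac{hy}{Y_i}.$$
The estimators of Jones and of Bhattacharyya et al. both have the form
$$\hat f=\frac{\sum k_i}{\sum z_i},\qquad\text{with}\quad k_i=\frac{y}{Y_i}K(U_i)\quad\text{and}\quad k_i=K(U_i)\quad\text{respectively}.$$
**Every result below holds for either choice.** We omit the index $i$ for a generic copy.

The asymptotic variance is $\sigma^2(y)=\mu\theta K_2/y$. The statistic in Theorem 4 of [1] is
$$T_n=\frac{\sqrt N(\hat f-\theta)}{\hat\sigma},\qquad \hat\sigma^2=\frac{\hat\mu\hat fK_2}{y},\qquad \hat\mu=\frac{n}{\sum Y_i^{-1}}.$$
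We set $T_n=0$ if $\hat f\le0$. For a random variable $T$ let
$$\Delta(T)=\sup_x|P(T\le x)-\Phi(x)|,$$
where $\Phi$ is the standard normal distribution function and $\phi=\Phi'$.

Let $\bar f=\mu Ek/(hy)$, which is the mean of the estimator when $\mu$ is known. Put
$$s^2=K_2nEk,\qquad \varepsilon=\frac{\theta hy}{s},\qquad r=\frac{n\varepsilon}{\mu}=\frac{s\theta}{K_2\bar f},\qquad \xi_i=\frac{k_i}{s}-\frac{\varepsilon}{Y_i}.$$
Under A1–A3 below, $\bar f\to\theta$, $s\asymp r\asymp\sqrt N$ and $\varepsilon\asymp\sqrt{h/n}=h/\sqrt N$. When $\hat f>0$, direct substitution gives
$$T_n=\frac{S}{\sqrt{1+D}},\qquad S=\sum\xi_i,\qquad D=\frac{K_2}{s^2}\sum(k_i-Ek).\tag{1}$$
The error will be described by three truncated moments, defined for large $n$ by
$$m=nE[\xi;Y>\varepsilon]=r\{\bar f/\theta-1+F(\varepsilon)\},$$
$$v=nE[\xi^2;Y>\varepsilon]-1,\qquad \lambda=nE\min(1,\varepsilon/Y)^3.$$
Finally, put
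$$\rho_n=N^{-1/2}+|m|+|v|+\lambda,\qquad H(t)=\int_t^\infty\frac{f(x)}x\,dx.$$

## Results

### Main Theorems

We use the following assumptions.

**A1.** $K$ is bounded and measurable, vanishes outside $[-1,1]$, and $\int K=1$.

**A2.** $h\to0$ and $nh\to\infty$.

**A3.** $f$ is continuous at $y$, and $f(y)>0$.

**A4.** $K_3<3K_2^2$.

**A5.** $K$ is even, $0<2K_3\le3K_2$, and $K$ has a continuous nonvanishing derivative on some interval.

Under A1 we have $K_2\ge1/2$ and $K_3\le K_2\sup K$, so A4 holds whenever $\sup K<3/2$. The Epanechnikov, triangular, biweight and triweight kernels satisfy A1, A4 and A5.

**Theorem 1.** *Assume A1–A3. Then $\Delta(T_n)=O(\rho_n)$, and $\Delta(T_n)\to0$ if and only if $\rho_n\to0$. If A4 also holds, then*
$$\Delta(T_n)\asymp\min(1,\rho_n).$$

Call $a_n$ the *best order* if $\Delta(T_n)=O(a_n)$ for some bandwidth sequence satisfying A2, and $\liminf\Delta(T_n)/a_n>0$ for every such sequence.

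**Corollary 1.** *Assume A1–A4. Let $K$ be even, and let $f$ have a bounded second derivative near $y$.*

**i:** *If $H(0)<\infty$, then $\Delta(T_n)=O(N^{-1/2}+\sqrt N h^2)$, which is $O(n^{-1/3})$ for $h=n^{-1/3}$. If also $yH(0)\ne2$, the best order is $n^{-1/3}$.*

**ii:** *If $F(x)\asymp x$ as $x\downarrow0$, the best order is $(\log n/n)^{1/3}$.*

**iii:** *If $F(x)\asymp x^\alpha$ as $x\downarrow0$, with $0<\alpha<1$, the best order is $n^{-\alpha/(2+\alpha)}$. Moreover, $\Delta(T_n)\to0$ requires $n^{1-\alpha}h^{1+\alpha}\to0$.*

**Remark 1.** Part i includes populations with no mass near zero, and there it doubles the exponent of [1]. Its lower bound holds however smooth $f$ is, and also for higher-order kernels satisfying the assumptions. Part iii shows that the bound of [1] needs a condition at the origin for both estimators. With $h=n^{-2/3}$ and $\alpha\le1/5$, $T_n$ does not converge to the standard normal law.

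To pass these limits the statistic must be changed. Under A5 let
$$a=\frac{3K_2}{2K_3}\ge1,\qquad b=\frac1{4a}=\frac{K_3}{6K_2},\qquad M=\frac{\#\{i:|Y_i-y|\le ah\}}{2a},$$
$$V=K_2M+\Big(\frac{M}{\sum z_i}\Big)^2\sum z_i(z_i-2h).$$
The corrected estimator, its standard error and the resulting statistic are
$$\tilde f=\frac{\sum k_i+b}{\sum z_i},\qquad \tilde e=\frac{\sqrt V}{\sum z_i},\qquad \tilde T_n=\frac{\tilde f-\theta}{\tilde e}.$$
We set $\tilde e=1$ if $V\le0$.

The wider window in $M$ cancels the leading skewness, and $b$ cancels the shift caused by studentizing. The second term of $V$ accounts for the estimation of $\mu$. Removing skewness is a classical idea, usually carried out by a transformation as in Hall [10]. Matching the finite-sample variance is advocated in [5].

For $\alpha,L>0$, let $\mathcal F(\alpha,L)$ be the class of densities on $(0,\infty)$ such that

- $\mu\le L$ and $f(y)\ge1/L$;
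- $f$ is twice differentiable on $[y/2,3y/2]$, with $f,|f'|,|f''|\le L$ there;
- $F(x)\le Lx^\alpha$ for all $x>0$.

Put
$$\beta_n=\sqrt{nh}\,\{h^2+(h/n)^{\alpha/2}\}.$$

**Theorem 2.** *Assume A1 and A5. There is $C=C(K,y,\alpha,L)$ such that, for all $n\ge1$ and $h>0$,*
$$\sup_{f\in\mathcal F(\alpha,L)}\Delta(\tilde T_n)\le C\Big(\frac1{nh}+\beta_n\Big).$$
*If the right side tends to zero, then $\sqrt{nh}\,\tilde e\to\sigma(y)$ in probability for each $f\in\mathcal F(\alpha,L)$.*

Thus the correction does not change the first-order length of the confidence interval.

**Theorem 3.** *Assume A2, and fix $f_0\in\mathcal F(\alpha,L/2)$ and $R>0$. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, and $\hat\theta$ and $\hat e>0$ are any statistics with $P_{f_0}(\hat e\le R/\sqrt{nh})\ge1/2$, then*
$$\sup_{f\in\mathcal F(\alpha,L)}\Delta\Big(\frac{\hat\theta-f(y)}{\hat e}\Big)\ge c\min(1,\beta_n).$$

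**Corollary 2.** *Assume A1 and A5. Let $\alpha_*=\min(\alpha,6/5)$ and $h_*=n^{-(3-\alpha_*)/(3+\alpha_*)}$.*

**i:** *For $h=h_*$,*
$$\sup_{f\in\mathcal F(\alpha,L)}\Delta(\tilde T_n)=O\big(n^{-2\alpha_*/(3+\alpha_*)}\big).$$
*This is $O(n^{-1/2})$ for $\alpha=1$ and $O(n^{-4/7})$ for $\alpha\ge6/5$.*

**ii:** *Let $h\ge h_*$ and $\beta_n\to0$. Let $f_0\in\mathcal F(\alpha,L/2)$, and let $R$ exceed the value of $\sigma(y)$ at $f_0$. Then the minimax error over the statistics in Theorem 3 has exact order $\beta_n$, and $\tilde T_n$ attains this order.*

**Remark 2.** For a given bandwidth, $\tilde T_n$ does not use $\alpha$ or $L$. We do not claim that the term $1/(nh)$ is minimax when $h=o(h_*)$.

### An example

The Epanechnikov kernel has $K_2=3/5$ and $K_3=27/70$, so $a=7/3$ and $b=3/28$. For the gamma population $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ we have $F(x)\asymp x^\alpha$ near zero, and $H(0)=1/(\alpha-1)$ when $\alpha>1$. The corollaries give Table 1.

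**Table 1.** Normal approximation errors for gamma populations

| Shape | Best order for $T_n$ | Bound for $\tilde T_n$ at $h_*$ |
|---|---|---|
| $\alpha=1/2$ | $n^{-1/5}$ | $n^{-2/7}$ |
| $\alpha=1$ | $(\log n/n)^{1/3}$ | $n^{-1/2}$ |
| $\alpha\ge6/5$, $y\ne2(\alpha-1)$ | $n^{-1/3}$ | $n^{-4/7}$ |

## Conclusion

Under A1–A4, the error of the usual studentized estimators is determined by $(nh)^{-1/2}$ and three truncated moments. In the setting of Corollary 1 it is never of smaller order than $n^{-1/3}$, apart from at most one point $y$, and mass near the origin can make it much larger. Under A1 and A5, the corrected statistic has error $O(1/(nh)+\beta_n)$ on $\mathcal F(\alpha,L)$. In the worst case over this class, the term $\beta_n$ is unavoidable for standard errors of the same order.

## Proofs

The letters $c,C$ denote positive constants that may change from line to line. We use three classical results.

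**(BE)** If $W$ is a sum of independent centred variables $W_i$ and has variance $\sigma^2>0$, then $\Delta(W/\sigma)\le C\sigma^{-3}\sum E|W_i|^3$ ([16], Chapter 5).

**(SM)** Let $F_1$ be a distribution function. Let $F_2$ have bounded variation, a bounded derivative and the same limits at $\pm\infty$. If $\chi_1,\chi_2$ are their Fourier–Stieltjes transforms, then for all $T>0$ ([16], Chapter 5),
$$\sup|F_1-F_2|\le C\int_{-T}^T\frac{|\chi_1(t)-\chi_2(t)|}{|t|}\,dt+\frac{C\sup|F_2'|}{T}.$$

**(NC)** Let the $n$th row of an array consist of $n$ independent copies of a variable $\xi$ that tends to zero in probability. The row sums converge in law to $N(0,1)$ if and only if $nP(|\xi|>t)\to0$ for all $t>0$, $nE[\xi;|\xi|\le1]\to0$ and $n\operatorname{Var}(\xi1\{|\xi|\le1\})\to1$ ([14], Theorem 5.15).

Throughout, put
$$u_i=\frac{\varepsilon}{Y_i}1\{Y_i>\varepsilon\},\qquad \eta_i=\frac{k_i}{s}-u_i.$$
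When $h$ is small and $N$ is large, $\eta_i=\xi_i1\{Y_i>\varepsilon\}$ and $|\eta_i|\le1$.

**Proof of Theorem 1.** Let $\Omega=\{|U|\le1\}$. On $\Omega$, both $k$ and $s\xi$ equal $K(U)+O(h)$. Off $\Omega$, $\xi=-\varepsilon/Y$. By continuity of $f$ at $y$, we have $nP(\Omega)\asymp s^2$ and
$$nE[\xi^3;\Omega]=\frac{K_3/K_2+o(1)}s,\qquad nE[k\xi]=s\{1+o(1)\}.\tag{2}$$
Also $ED^2=O(s^{-2})$ and $ED^4=O(s^{-4})$. The contribution of $\Omega$ to $\lambda$ is $O(N\varepsilon^3)=o(1/s)$.

*Step 1: upper bound.* We may suppose that $\rho_n$ is smaller than a fixed constant. Outside an event of probability at most $\lambda+C/s$, all $Y_i$ exceed $\varepsilon$ and $|D|\le s^{-3/4}$. For $|x|\le\sqrt s$ we then have $|x|\,|\sqrt{1+D}-1-D/2|\le1/s$. Hence, up to $O(\lambda+1/s)$, the probability $P(T_n\le x)$ lies between the two numbers
$$P\Big(\sum\eta_i-xD/2\le x\pm1/s\Big).$$
The variable here is a sum of i.i.d. terms. It has mean $m$ and variance $1+v+O((1+|x|)/s)$, and its third absolute moments sum to $O(\lambda+1/s)$. Apply (BE). The factor $1+|x|$ is absorbed by the decay of $\phi$, so
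$$P(T_n\le x)=\Phi\Big(\frac{x-m}{\sqrt{1+v}}\Big)+O(\lambda+1/s).\tag{3}$$
Monotonicity extends (3) uniformly to $|x|>\sqrt s$. This proves $\Delta(T_n)=O(\rho_n)$.

*Step 2: necessity.* Suppose $\Delta(T_n)\to0$ along a subsequence. Since $D\to0$ in probability, $S$ converges in law to $N(0,1)$ along it. For large $n$ the events $\{|\xi|\le1\}$ and $\{Y>\varepsilon\}$ agree almost surely, so (NC) gives $m\to0$ and $v\to0$. For $0<t<1$,
$$\lambda\le t(1+v)+nP(|\xi|>t)+o(1).$$
Thus $\lambda\to0$, and $\rho_n\to0$ along the subsequence.

*Step 3: smooth test functions.* By Step 2, it remains to prove $\rho_n\le C\Delta(T_n)$ for large $n$ along any subsequence on which $\rho_n\to0$. We work along such a subsequence.

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables, independent of the sample. Write $\|p\|=\max_{0\le j\le3}\sup|p^{(j)}|$ and
$$\mathcal Lp=nE\{p(\xi)-p(Z/\sqrt n)\}.$$
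Taylor's formula on $\{Y>\varepsilon\}$, together with $nP(Y\le\varepsilon)\le\lambda$, gives
$$|\mathcal Lp|\le C\rho_n\|p\|.\tag{4}$$
Put $R_i=\sum_{l<i}\xi_l+n^{-1/2}\sum_{i<l\le n}Z_l$ and $p_i(w)=Ep(R_i+w)$. Lindeberg's replacement of one summand at a time yields
$$Ep(S)-Ep(Z)=\frac1n\sum_i\mathcal Lp_i,\qquad |Ep(R_i)-Ep(Z)|\le C\rho_n\|p\|.\tag{5}$$
The second bound uses (4). The missing normal summand costs $O(\|p\|/n)$.

Choose $\psi$ with $\psi'(x)=\sqrt2(1-2x^2)e^{-x^2/2}$, and let $\bar\psi(w)=E\psi(Z+w)$. A Gaussian integral gives $\bar\psi'(w)=-\frac12w^2e^{-w^2/4}$. Hence $\bar\psi-\bar\psi(0)$ is odd, and
$$\bar\psi'(0)=\bar\psi''(0)=0,\qquad \bar\psi'''(0)=-1,\qquad \bar\psi(-t)-\bar\psi(0)\ge c\min(1,t^3)\quad(t>0).$$
The second part of (5), applied to translates of $\psi$ and its first three derivatives, shows that $\|\psi_i-\bar\psi\|\le C\rho_n$. Use (4) and (5), and then split $\mathcal L\bar\psi$ over $\Omega$ and its complement. By (2),
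$$E\psi(S)-E\psi(Z)=\mathcal L\bar\psi+O(\rho_n^2)\ge-\frac{K_3}{6K_2s}+c\lambda-o(\rho_n).\tag{6}$$

*Step 4: the denominator.* Now let $p(x)=x\psi'(x)$. Since $\psi$, $x\psi'$ and $x^2\psi''$ are bounded, (1) gives
$$|\psi(T_n)-\psi(S)+Dp(S)/2|\le CD^2.$$
This follows from Taylor's formula when $|D|\le1/2$, and from boundedness otherwise. By symmetry and $K_2nEk=s^2$,
$$E[Dp(S)]=\frac{K_2n}{s^2}E[k\{p_n(\xi)-p_n(0)\}]-E[p_n(\xi)-p_n(0)].$$
The last term is $O(1/n)$ by (4). By (5) and Gaussian integration by parts,
$$p_n'(0)\to Ep'(Z)=\bar\psi'(0)+\bar\psi'''(0)=-1.$$
Since $nE[|k|\xi^2]=O(1)$, (2) gives $E[Dp(S)]=-\{K_2+o(1)\}/s$. Combining this with (6),
$$E\psi(T_n)-E\psi(Z)\ge\frac{3K_2^2-K_3}{6K_2s}+c\lambda-o(\rho_n).$$
The left side is at most $\Delta(T_n)\int|\psi'|$. So A4 implies $1/s+\lambda\le C\Delta(T_n)+o(\rho_n)$.

Taking $x=0$ and then $x=1$ in (3) gives $|m|+|v|\le C\{\Delta(T_n)+1/s+\lambda\}$. Therefore $\rho_n\le C\Delta(T_n)+o(\rho_n)$, as required. □

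**Proof of Corollary 1.** Since $K$ is even, Taylor's formula gives
$$Ek=h\{g(y)+O(h^2)\},\qquad Ek^2=h\{K_2g(y)+O(h^2)\},\qquad E[k/Y]=\{1+O(h)\}Ek/y.$$
Consequently $\bar f=\theta+O(h^2)$, and
$$|m|\le C\sqrt N\{h^2+F(\varepsilon)\},\qquad v=nEu^2-\frac{2\theta h}{K_2}+O(h^2).\tag{7}$$
Moreover,
$$nEu^2=r\varepsilon H(\varepsilon)\sim\frac{\theta hy}{K_2}H(\varepsilon),\qquad \lambda\le rF(\varepsilon)+nEu^2.$$
Thus $|v|=O(hH(\varepsilon))$, and $|v|\asymp hH(\varepsilon)$ unless $yH(0)=2$.

The identity $H(t)=\int_t^\infty\{F(x)-F(t)\}x^{-2}dx$ shows that $H(\varepsilon)$ has order $1$, $\log n$ and $\varepsilon^{\alpha-1}$ in the three cases. In each case $F(\varepsilon)\le C\varepsilon H(\varepsilon)$. Therefore
$$c\{N^{-1/2}+hH(\varepsilon)\}\le\rho_n\le C\{N^{-1/2}+hH(\varepsilon)+\sqrt Nh^2\},$$
where only the lower bound needs $yH(0)\ne2$.

The upper bound in part i follows from $h\le N^{-1/2}+\sqrt Nh^2$. In part iii, $hH(\varepsilon)\asymp(n^{1-\alpha}h^{1+\alpha})^{1/2}$, which gives the necessary condition. In the three cases the left side has its smallest order at
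$$h=n^{-1/3},\qquad h=n^{-1/3}(\log n)^{-2/3},\qquad h=n^{-(2-\alpha)/(2+\alpha)}.$$
At these bandwidths $\sqrt Nh^2\le N^{-1/2}$, and Theorem 1 gives the stated best orders. □

Theorem 2 needs an Edgeworth expansion in which smoothness is assumed only on an event that may be rare.

**Lemma 1.** *Let $N,C_0\ge1$. Let $\zeta_1,\dots,\zeta_n$ be independent copies of a centred variable $\zeta$ with $\sigma^2=nE\zeta^2\le C_0$. Suppose that an event $\Omega$ satisfies $N/C_0\le nP(\Omega)\le C_0N$, that $|\zeta|\le C_0N^{-1/2}$ on $\Omega$, and that*
$$|E[e^{it\zeta}\mid\Omega]|\le1-C_0^{-1}\min(1,t^2/N)\qquad(t\in\mathbb R).$$
*Put $\gamma=nE[\zeta^3;\Omega]$ and $\kappa=1/N+nE[|\zeta|^3;\Omega^c]$. Then $\sigma\ge c$, $|\gamma|\le CN^{-1/2}$ and*
$$\sup_w\Big|P\Big(\sum\zeta_i\le\sigma w\Big)-\Phi(w)+\frac{\gamma}{6\sigma^3}(w^2-1)\phi(w)\Big|\le C\kappa,$$
*with constants depending only on $C_0$.*

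**Proof.** The bound on $\gamma$ is immediate. With $c=C_0^{-2}$, the characteristic function $\chi$ of $\zeta$ satisfies
$$|\chi(t)|\le\exp\{-c\min(t^2,N)/n\}.$$
Letting $t\to0$ gives $\sigma^2\ge2c$. We may assume that $\kappa$ is small, so that $n\ge4$.

Put $\chi_0(t)=e^{-\sigma^2t^2/(2n)}$. Expand $e^{it\zeta}$ to third order on $\Omega$ and to second order off $\Omega$. This gives
$$n(\chi-\chi_0)=\gamma(it)^3/6+O\{\kappa(|t|^3+t^4)\}.$$
For $|t|\le\sqrt N$,
$$|\chi^n-\chi_0^n-n(\chi-\chi_0)\chi_0^{n-1}|\le n^2|\chi-\chi_0|^2e^{-ct^2/2}.$$
Since $1-\chi_0\le Ct^2/n$, it follows that on this range
$$\big|\chi^n-\chi_0^n\{1+\gamma(it)^3/6\}\big|\le C\kappa(|t|^3+t^8)e^{-ct^2/2}.$$
For $\sqrt N<|t|\le N$, the left side is at most $CN^3e^{-cN}$. Now apply (SM) with $T=N$. □

**Proof of Theorem 2.** Put $\tau=1/N+\beta_n$. We may assume that $\tau$ is smaller than a fixed constant. Then $N$ is large and $h^2\le\tau$. The condition $F(x)\le Lx^\alpha$ bounds $\mu$ from below, so (7) and all the estimates below are uniform over the class. Note that $\varepsilon\asymp h/s\le C\tau$.

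In this proof $\Omega=\{|U|\le a\}$, which we call the window. Let $\nu$ be the number of observations in it.

*Step 1: moments.* If $0<t<j$ and $t\le\alpha$, then $F(x)\le Cx^t$, and integration by parts gives
$$\int\min(1,\varepsilon/x)^j\,dF(x)\le C\varepsilon^t.$$
Use this with $(j,t)=(1,\min(\alpha,4/5))$ and with $(j,t)=(2,\min(\alpha,6/5))$. We have $\sqrt N\varepsilon^\alpha\le C\tau$ and
$$N\varepsilon^{8/5}\asymp(\sqrt Nh^2)^{4/5}N^{-1/5}\le\tau,\qquad \sqrt N\varepsilon^{6/5}\asymp(\sqrt Nh^2)^{3/5}N^{-2/5}\le\tau.$$
Also $nEu^{j+1}=r\int_\varepsilon^\infty(\varepsilon/x)^jdF(x)$ and $nP(Y\le\varepsilon)\le rF(\varepsilon)$. Together with (7), these give
$$nEu^2\le C\sqrt\tau,\qquad nEu^3+rF(\varepsilon)+nP(Y\le\varepsilon)+|m|\le C\tau.\tag{8}$$

Let $\varepsilon_0=\varepsilon/y$. Set $u_i^*=\varepsilon_0$ inside the window and $u_i^*=u_i$ outside it, and put $q_i=u_i^*(u_i^*-2\varepsilon_0)$. Define
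$$X=\sum\eta_i+\frac bs,\qquad A=\frac{K_2M}{s^2},\qquad B=\frac{K_2}s\sum u_i^*,\qquad Q=\sum q_i.$$
Let $B^\circ,Q^\circ$ be defined like $B,Q$, with $u_i$ in place of $u_i^*$. Inside the window $|u_i-u_i^*|\le C\varepsilon h$, so
$$|B^\circ-B|+|Q^\circ-Q|\le CAh^2.\tag{9}$$
If all $Y_i>\varepsilon$, then $\theta z_i=su_i$, and therefore
$$\frac V{s^2}=A+\Big(\frac A{B^\circ}\Big)^2Q^\circ,\qquad \tilde T_n=\frac{X}{\sqrt V/s}\quad\text{when }V>0.\tag{10}$$

Put $\omega=nEu^2-2\theta h/K_2=O(\sqrt\tau)$. We have $P(\Omega)=2ah\{g(y)+O(h^2)\}$ and $EB^\circ=(\theta/\bar f)\{1-F(\varepsilon)\}$. With (7)–(9), this gives
$$EA=1+O(\tau),\quad EB=1+O(\tau),\quad EQ=\omega+O(\tau),\quad \operatorname{Var}X=1+\omega+O(\tau).\tag{11}$$
Further, $\operatorname{Var}A+\operatorname{Var}B\le C/N$, and
$$\operatorname{Var}Q\le nEq^2\le Cn(Eu^4+\varepsilon^2Eu^2)\le C\tau.$$

For any centred sum $W=\sum w(Y_i)$, expanding the product and using $|\eta|\le1$ shows that
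$$E[(X-EX)^2W^2]\le(4+3\operatorname{Var}X)\operatorname{Var}W.$$
Hence, with $\mathcal E=(A-1)^2+(B-1)^2+Q^2+h^2$,
$$E[(1+X^2)\mathcal E]\le C\tau,\qquad EX^4\le C.\tag{12}$$

*Step 2: smoothness inside the window.* By A5, $K$ is $C^1$ with $c\le|K'|\le C$ on some closed interval in $(-1,1)$. On that interval $s\eta=k-\theta z$ is a $C^1$ function of $U$ with derivative $K'(U)+O(h)$. The conditional density of $U$ given $\Omega$ is bounded below. So the conditional law of $s\eta$ dominates a fixed positive multiple of the uniform law on an interval of fixed length. This gives
$$|E[e^{it\eta}\mid\Omega]|\le1-c\min(1,t^2/N)\qquad(t\in\mathbb R).\tag{13}$$

*Step 3: linearizing the denominator.* Put $G=1+(A-1+Q)/2$, and choose a small constant $c_0$. Suppose that all $Y_i>\varepsilon$ and that $\mathcal E\le c_0$. By (8) and (12), this fails with probability $O(\tau)$.

By (9), (10) and Taylor's formula at $(A,B^\circ,Q^\circ)=(1,1,0)$, we have $V>0$ and $|\sqrt V/s-G|\le C_1\mathcal E$. The events $\{\tilde T_n\le x\}$ and $\{X\le xG\}$ can then differ only if $X$ lies in
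$$J=[\,xG-C_1|x|\mathcal E,\ xG+C_1|x|\mathcal E\,].$$

Let $\mathcal G$ be generated by the window indicators and the observations outside the window, and let $\bar X=E[X\mid\mathcal G]$. Both $\mathcal E$ and $J$ are $\mathcal G$-measurable. On $\{\mathcal E\le c_0\}$ we have $\nu\asymp N$, and every $w\in J$ satisfies
$$|x|\le2|w|\le2(1+|\bar X|)(1+|w-\bar X|).$$
Given $\mathcal G$, the variable $X-\bar X$ is a sum of $\nu$ centred i.i.d. terms bounded by $C/s$. By (13), Lemma 1 applies to it, with the sure event in the role of $\Omega$. The approximating function in that lemma has derivative bounded by $C/(1+|w|)$. Thus, on $\{\mathcal E\le c_0\}$,
$$P(X\in J\mid\mathcal G)\le C\int_J\frac{dw}{1+|w-\bar X|}+\frac CN\le C\mathcal E(1+|\bar X|)+\frac CN.$$
Since $E[\mathcal E|\bar X|]\le E[\mathcal E|X|]$, (12) now gives, uniformly in $x$,
$$P(\tilde T_n\le x)=P(X\le xG)+O(\tau).\tag{14}$$

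*Step 4: a second truncation.* We truncate at a level depending on $x$, a device familiar from nonuniform bounds such as that of Wang and Jing [17]. Fix $|x|\le\tau^{-1/8}$ and put $\bar x=1+|x|$. Let $q_i'=q_i1\{u_i^*\le1/\bar x\}$, and define $Q',G'$ accordingly. Since $2\varepsilon_0<1/\bar x$, we have $q_i'=q_i=-\varepsilon_0^2$ inside the window.

Always $q_i,q_i'\ge-\varepsilon_0^2$ and $A\ge0$, and $n\varepsilon_0^2=O(h)$. Hence $G,G'\ge1/4$. The events $\{X\le xG\}$ and $\{X\le xG'\}$ can therefore differ only if $|X|\ge|x|/4$ and some $u_i>1/\bar x$. By independence, (8) and (12), this has probability at most
$$nP(u>1/\bar x)\,P(|X-\eta_1|\ge|x|/4-1)\le C\bar x^3\tau\,\bar x^{-4}\le C\tau.\tag{15}$$
Also $|EQ-EQ'|\le nE[u^2;u>1/\bar x]\le C\bar x\tau$.

*Step 5: cancellation.* Let
$$d_i=\frac{K_2}{2as^2}1\{|U_i|\le a\}+q_i',$$
and let $\zeta_i$ be $\eta_i-xd_i/2$ minus its mean. That mean is $O(\bar x/n)$. The event $\{X\le xG'\}$ is $\{\sum\zeta_i\le xEG'-EX\}$, and by (8) and (11),
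$$xEG'-EX=x+\frac{x\omega}2-\frac bs+O(\bar x^2\tau).\tag{16}$$

Because $a\ge1$, the window contains the support of $k$, so $nE[\eta;\Omega]=s/K_2+O(sh)$. By (8), $nE|\eta q'|+nEd^2=O(\tau)$. It follows that $n\operatorname{Cov}(\eta,d)=1/(2as)+O(\tau)=2b/s+O(\tau)$, and
$$\sigma^2:=nE\zeta^2=1+\omega-\frac{2bx}s+O(\bar x^2\tau).\tag{17}$$

On $\Omega$, $\zeta$ differs from $\eta$ by a constant, so (13) holds for $\zeta$. Also $\zeta=K(U)/s+O(h/s+\bar x/N)$ there, and $\bar x\le1+N^{1/8}$. Hence $|\zeta|\le C/s$ on $\Omega$, and
$$\gamma=nE[\zeta^3;\Omega]=\frac{K_3}{K_2s}+O(\bar x\tau)=\frac{6b}s+O(\bar x\tau).$$
Off $\Omega$ we have $|\zeta|\le2u+C\bar x/n$, so $nE[|\zeta|^3;\Omega^c]=O(\tau)$. Lemma 1 now gives
$$P(X\le xG')=\Phi(w)-\frac{\gamma}{6\sigma^3}(w^2-1)\phi(w)+O(\tau),$$
where, by (16) and (17),
$$w=\frac{xEG'-EX}\sigma=x+\frac bs(x^2-1)+O(\bar x^3\tau).$$
In particular $|w-x|\le1$. Expand both terms at $x$. All powers of $\bar x$ are absorbed by the Gaussian factor, and we obtain
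$$P(X\le xG')=\Phi(x)+\frac bs(x^2-1)\phi(x)-\frac bs(x^2-1)\phi(x)+O(\tau)=\Phi(x)+O(\tau).$$
With (14) and (15), this proves the bound for $|x|\le\tau^{-1/8}$. Monotonicity extends it to all $x$.

Finally, on the event used in Step 3, $\tilde e=(\sqrt V/s)\,\theta K_2/(sB^\circ)$. If $\tau\to0$, then $\sqrt V/s$ and $B^\circ$ tend to $1$ in probability, and $\theta K_2\sqrt N/s\to\sigma(y)$. This proves the last assertion. □

**Proof of Theorem 3.** We use Le Cam's two-point method; see Low [15] for its use with nonparametric confidence intervals. Let $\Delta^*$ be the supremum in the theorem. We may assume $\Delta^*\le1/20$.

Let $f_1\in\mathcal F(\alpha,L)$ satisfy $f_1(y)=f_0(y)-\delta$ with $0<\delta\le N^{-1/2}$. Let $P_j$ be the law of the sample under $f_j$, and put $W_j=(\hat\theta-f_j(y))/\hat e$. Then $W_1=W_0+\delta/\hat e$, and
$$P_0\big(|W_0|\le2,\ \hat e\le R/\sqrt N\big)\ge1/4.$$
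Hence $E_0\Phi(W_1)-E_0\Phi(W_0)\ge c_1\delta\sqrt N$, with $c_1$ depending only on $R$. Integration by parts gives $|E_j\Phi(W_j)-1/2|\le\Delta^*$. Writing $\mathrm{TV}$ for total variation distance, we conclude that
$$2\Delta^*\ge c_1\delta\sqrt N-\mathrm{TV}(P_0,P_1).\tag{18}$$
We make two choices of $f_1$. In both, $\kappa>0$ is a small constant, and the constants $C$ do not depend on it.

*Mass near the origin.* Let $t=\kappa\sqrt{h/n}$, $p=\min(Lt^\alpha/2,\,N^{-1/2}/L)$ and
$$f_1=(1-p)f_0+pt^{-1}1_{(t,2t)}.$$
Then $F_1(x)\le F_0(x)+p1\{x>t\}\le Lx^\alpha$, and the other conditions of the class hold for large $n$. Here $\delta=pf_0(y)$.

The length-biased version of $f_1$ is a mixture of that of $f_0$ with another density. The latter has weight $3pt/(2\mu_1)$, where $\mu_1$ is the mean of $f_1$. Therefore
$$\mathrm{TV}(P_0,P_1)\le Cnpt\le C\kappa\delta\sqrt N.$$
For small $\kappa$, (18) gives $\Delta^*\ge c\min\{1,\sqrt N(h/n)^{\alpha/2}\}$.

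*A perturbation near $y$.* Fix a smooth even function $\vartheta$ supported in $[-1,1]$, with $\int\vartheta=0$ and $\vartheta(0)=1$. Let $t=\kappa h$ and
$$\delta=\min\Big(\frac{Lt^2}{2\sup|\vartheta''|},\,N^{-1/2}\Big),\qquad f_1(x)=f_0(x)-\delta\,\vartheta\Big(\frac{x-y}t\Big).$$
For large $n$, $f_1\in\mathcal F(\alpha,L)$, and $f_1$ has the same mean as $f_0$. The $\chi^2$ divergence between the two length-biased densities is at most $C\delta^2t$, so the same is true of their Kullback–Leibler divergence. Pinsker's inequality gives
$$\mathrm{TV}(P_0,P_1)\le C\sqrt\kappa\,\delta\sqrt N.$$
For small $\kappa$, (18) gives $\Delta^*\ge c\min(1,\sqrt Nh^2)$.

The two bounds together prove the theorem. □

**Proof of Corollary 2.** At $h=h_*$ we have $N=n^{2\alpha_*/(3+\alpha_*)}$. Both terms of $\beta_n$ are then at most $1/N$, and at least one equals $1/N$. Theorem 2 gives part i.

The product $N\beta_n$ increases with $h$, so $1/N\le\beta_n$ for $h\ge h_*$. If also $\beta_n\to0$, then A2 holds and Theorem 2 gives the bound $C\beta_n$. Its last assertion shows that $\tilde e$ satisfies the condition of Theorem 3 for large $n$. Theorem 3 supplies the matching lower bound. □

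## References

1. Asghari P., Fakoor V., and Sarmad M. A Berry-Esseen type bound for the kernel density estimator of length-biased data. *J. Sci. Islam. Repub. Iran* **26**(3): 265–272 (2015).
2. Bentkus V., and Götze F. The Berry–Esseen bound for Student's statistic. *Ann. Probab.* **24**: 491–503 (1996).
3. Bhattacharyya B. B., Franklin L. A., and Richardson G. D. A comparison of nonparametric unweighted and length-biased density estimation of fibres. *Commun. Stat. Theory Methods* **17**: 3629–3644 (1988).
4. Borrajo M. I., González-Manteiga W., and Martínez-Miranda M. D. Bandwidth selection for kernel density estimation with length-biased data. arXiv:1606.05584 (2016).
5. Calonico S., Cattaneo M. D., and Farrell M. H. On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113**: 767–779 (2018).
6. Calonico S., Cattaneo M. D., and Farrell M. H. Coverage error optimal confidence intervals for local polynomial regression. arXiv:1808.01398 (2018).
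7. Chen L. H. Y., and Shao Q.-M. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13**: 581–599 (2007).
8. Cox D. R. Some sampling problems in technology. In *New Developments in Survey Sampling*, Wiley, New York (1969).
9. Hall P. Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* **22**: 215–232 (1991).
10. Hall P. On the removal of skewness by transformation. *J. Roy. Statist. Soc. B* **54**: 221–228 (1992).
11. Hall P., and Wang Q. Exact convergence rate and leading term in central limit theorem for Student's t statistic. *Ann. Probab.* **32**: 1419–1437 (2004).
12. Jing B.-Y., Liu Y., Wang S., and Zhou W. Optimal normal approximation for symmetric statistics. arXiv:2610.02724 (2026).
13. Jones M. C. Kernel density estimation for length biased data. *Biometrika* **78**: 511–519 (1991).
14. Kallenberg O. *Foundations of Modern Probability*, 2nd ed. Springer, New York (2002).
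15. Low M. G. On nonparametric confidence intervals. *Ann. Statist.* **25**: 2547–2554 (1997).
16. Petrov V. V. *Limit Theorems of Probability Theory*. Oxford University Press, New York (1995).
17. Wang Q., and Jing B.-Y. An exponential nonuniform Berry–Esseen bound for self-normalized sums. *Ann. Probab.* **27**: 2068–2088 (1999).
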